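# EXACT ALL-REDUCE OVER UNPREDICTABLE PEER EXCHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized pre-training replaces All-Reduce with exchanges between peers, and accepts in return a consensus error whose decay is set by a spectral gap. We show that neither the error nor the gap is inherent. We introduce **FloodReduce**, a deterministic protocol in which each message holds one model-sized vector and a header whose size does not depend on the model. Links may be directed, may fail silently, and may be chosen by an adversary. If a rumor can travel between any two of the $n$ workers within $D$ rounds, then every worker obtains the exact sum in $O(D\log n)$ rounds, without knowing $D$ or the schedule. We prove a matching lower bound for linear protocols, already for one peer per round, and a bound within a factor $O(\log\log n)$ for arbitrary randomized protocols. With $B$ vectors per message, the optimal time for linear protocols is $\Theta(D(1+\log_{B+1}n))$. As a consequence, we determine the optimal rate of decentralized smooth convex optimization on every individual schedule, up to logarithmic factors in $n$.

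## 1 INTRODUCTION

Data-parallel training repeatedly sums one vector per worker. All-Reduce computes this sum exactly, by following a communication plan fixed in advance. Gossip (Boyd et al., 2006) needs no plan, so peers can be drawn at random and failed exchanges can be skipped. Its result is approximate, and the number of rounds it needs grows with the inverse spectral gap $\chi$.

Cagnasso et al. (2026) bring gossip to the outer loop of DiLoCo (Douillard et al., 2024). Their method, GASLoC, draws on three sources of improvement: random peers, tolerance to failed exchanges, and momentum that reduces $\chi$ to $\sqrt\chi$. These do not combine in their analysis, which treats momentum on a fixed graph and sets it to zero for random peers. The difficulty is a general one, since the worst-case dependence on $\chi$ cannot be accelerated on time-varying networks (Kovalev et al., 2021). This leaves a basic question: *how fast can workers average their models when they cannot predict which exchanges will take place?*

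No method can finish before information has traveled from every worker to every other. The time this takes, the *flooding time* $D$, can be exponentially smaller than $\chi$. A maximum can be computed in $D$ rounds, because receiving an input twice is harmless. A sum is harder. A worker that does not know which route will succeed must spread its vector along many routes. The copies are then mixed with other vectors to fit into messages, and yet each input must be counted exactly once.

To resolve this, we introduce **FloodReduce**. It maintains a set of vectors that add up to the desired sum, and uses each period of flooding to halve their number.

Our contributions are:

- We compute the exact sum on every schedule in $O(D\log n)$ rounds with one vector per message (Theorem 1). The earlier exact methods that we know for this setting take at least order $n$ rounds.
- We show that the logarithm is the price of not knowing the future. A known schedule allows $2D$ rounds, whereas an unknown one forces $\Omega(D\log n)$ rounds for linear protocols, whatever their momentum or memory (Theorem 2). We obtain the full trade-off with message size, and a nearly matching bound for all protocols.
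- We run DiLoCo without consensus error on any schedule. For smooth convex objectives, we show that the number of times a schedule floods determines its optimal rate up to a factor $O(\log^2 n)$ (Theorem 4).

## 2 RELATED WORK

**Gossip on time-varying networks.** On connected undirected graphs that change at every round, suitable averaging reaches accuracy $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ rounds (Nedić et al., 2009). Push-sum (Kempe et al., 2003) handles directed graphs, with worst-case guarantees that are exponential in $n$ (Nedić & Olshevsky, 2015). These methods depend on how fast mass diffuses, whereas ours depends only on how fast information can travel.

**Consensus acceleration.** Chebyshev iterations achieve $\sqrt\chi$ on a fixed graph (Scaman et al., 2017). Continuized methods accelerate gossip when edges are activated at known Poisson rates (Even et al., 2021; Nabli et al., 2023). Kovalev et al. (2021) and Metelev et al. (2023) rule out acceleration in the worst case over changing graphs. Their hard networks flood slowly, so these bounds are compatible with ours.

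**Finite-time consensus.** Exact averaging takes $O(\log n)$ rounds on designed graph sequences (Ying et al., 2021; Takezawa et al., 2023; Ding et al., 2023), and at most twice the diameter on a known graph (Hendrickx et al., 2014). Sundaram & Hadjicostis (2008) decode the average from stored gossip iterates on a fixed graph. Chen et al. (2026) plan All-Reduce around degraded links. All of these use a network that is fixed or chosen in advance.

**Aggregation in dynamic networks.** Kuhn et al. (2010) compute functions on adversarial networks by delivering all inputs to all workers. Mosk-Aoyama & Shah (2008) approximate sums at the speed of flooding, using order $\varepsilon^{-2}$ numbers per coordinate. Cornejo et al. (2012) and Bramas et al. (2016) prove strong impossibility results for online aggregation when data cannot be copied. Jahja & Yu (2020) obtain sublinear time when a connected subgraph stays stable for many rounds. When messages are too short to describe the network, counting can be hard even at constant diameter (Kuhn & Oshman, 2011). We study the regime of model training, where such a description is much smaller than one vector.

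**Network coding.** Coding lets workers forward useful messages without knowing the routes (Ahlswede et al., 2000; Haeupler & Karger, 2011). We borrow the use of combinations in general position (Jaggi et al., 2005) and of a single coded register (Haeupler & Médard, 2011). Delivering all inputs in this way still takes order $n$ rounds. We instead combine coding with repeated merging, in the spirit of Gallager et al. (1983).

## 3 METHOD AND BACKGROUND

**Notation.** There are $n\ge2$ workers, which know $n$ and their own index. Worker $i$ holds $x_i\in\mathbb F^d$, where $\mathbb F$ is a field, and all workers must obtain $\sum_i x_i$.

A *schedule* is a sequence $\mathcal E_1,\mathcal E_2,\dots$ of sets of ordered pairs. Each worker composes one message at the start of round $t$, and $j$ receives the message of $i$ if $(i,j)\in\mathcal E_t$. In a *1-Peer schedule*, each $\mathcal E_t$ is a matching, possibly partial, used in both directions.

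Worker $i$ *reaches* $j$ during an interval of rounds if $i=j$, or if some path from $i$ to $j$ uses links at strictly increasing rounds of that interval. The interval *floods* if every worker reaches every other. We divide time into *epochs* with endpoints

$$e_0=0,\qquad e_k=\min\{t:\ (e_{k-1},t]\text{ floods}\}.$$

If $k$ disjoint flooding intervals end by round $t$, then $e_k\le t$. A schedule has *flooding time at most $D$* if every interval of $D$ rounds floods, and in that case $e_k\le kD$.

**Protocols.** In the *local model*, a worker sees only the messages it receives. It does not learn who received its own. In the *announced model*, all workers are told $\mathcal E_t$ after round $t$, as with a shared permutation and a report of failed exchanges. Neither model reveals the future.

A protocol is *linear with $B$ vectors per message* if each message holds $B$ linear combinations of the sender's input and received vectors. The coefficients, and any header, are deterministic functions of what the sender knows about the schedule. Gossip, push-sum and their momentum variants are of this form.

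**Classical All-Reduce.** No protocol finishes before round $e_1$. If the schedule is known in advance, two epochs suffice: add the inputs along a tree of paths to one worker, then broadcast the result. Our task is to do without this tree.

**FloodReduce in the announced model.** We call *tokens* a set of vectors, owned by distinct workers, that remain to be added. Initially the tokens are the inputs. All workers also hold a common vector $z=0$.

At the start of an epoch, all tokens are *live*. In each round, every worker sends its copies of live tokens and keeps those it receives. The workers are then considered in index order. A worker holding more than $B$ distinct live tokens adds them to a private accumulator. These tokens cease to be live, and all their copies are discarded.

At the end of the epoch, every worker adds the remaining live tokens to $z$. The accumulators that were used become the new tokens.

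**FloodReduce in the local model.** Without announcements, a worker cannot tell that a token has already been added elsewhere. We therefore let all tokens mix, and decide afterwards who adds what.

The protocol runs in *phases*. Consider a phase with tokens $y=(y_1,\dots,y_m)$. Each worker has a register of $B$ vectors, which passes through successive *versions*. A version $v$ has a support $S_v\subseteq[m]$ and a value $C_vy$, where $C_v\in\mathbb F^{B\times m}$ satisfies:

> **(G)** The columns outside $S_v$ vanish, and any set of at most $B$ columns in $S_v$ is linearly independent.

The owner of token $a$ starts with value $(y_a,0,\dots,0)$ and support $\{a\}$. The other workers start with value zero and empty support. A worker at version $u$ that receives a version $w$ with $S_w\not\subseteq S_u$ creates a version $v$ with *parents* $u,w$:

$$S_v=S_u\cup S_w,\qquad C_v=UC_u+VC_w. \tag{1}$$

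The matrices $U,V$ are chosen by a fixed rule that preserves (G), given in Lemma 1. For $B=1$ over $\mathbb R$, one can take $U=V=\frac12$, which is ordinary gossip averaging.

The header is a *log* listing the versions known to the sender, together with their parents. Once the support of worker 1 is $[m]$, the ancestors of its version determine a *plan*, given in Lemma 2. The plan tells at most $\lceil m/(B+1)\rceil$ workers how to form new tokens from vectors they have stored.

---

**Algorithm 1** FloodReduce in the local model, at worker $i$

**Input:** $x_i$, which is the token of worker $i$ in phase 1.

**On entering a phase:** form the token assigned by the plan, if any, then erase stored messages and initialize the register.

**In each round:** send the register and the log. Then, for each message received:

1. Merge its log. If this reveals a later phase, enter that phase.
2. If the message belongs to the current phase and enlarges the support, store it, apply Eq. 1, and log the new version.
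3. If $i=1$ and the support is $[m]$, close the phase and enter the next one.

**Output:** in a phase with a single token, every worker that obtains this token outputs it and keeps forwarding it.

---

For an example with $B=1$, suppose that worker $p$ has stored $y_1$ and $y_2$, and that worker $q$ has stored $y_3+y_1+y_2$ and $y_4+y_1$. Worker $q$ cannot isolate $y_3+y_4$, but it can form $y_3+y_4+2y_1+y_2$. Worker $p$ then forms $-y_1$. Four tokens have become two, with the same sum.

### 3.1 CONVERGENCE OF FLOODREDUCE

Appendix A proves the following guarantee. Let $K=\lceil\log_{B+1}n\rceil$.

**Theorem 1.** *On every schedule, FloodReduce gives all workers the exact sum using $B$ vectors per message.*

1. *In the announced model, it finishes within $\lfloor\log_{B+1}n\rfloor+1$ epochs. It only copies and adds vectors, and each worker keeps at most $B+2$ vectors between rounds.*
2. *In the local model, if $|\mathbb F|>Bn^B$, it finishes within $2K+1$ epochs. Headers have $O(n^2\log^2n)$ bits. On a 1-Peer schedule with flooding time at most $D$, each worker stores $O(B\min\{n,D\})$ vectors.*

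The protocol is deterministic, so the guarantee also covers an adversary that reads the messages before choosing the links.

**Finite precision.** Over $\mathbb R$, the plan can have large coefficients. Fixed-point arithmetic avoids this issue. For $b$-bit integer inputs and $B=1$, we work modulo a prime between $n2^b$ and $n2^{b+1}$. The result is then bit-exact, with $b+\log_2n+O(1)$ bits per coordinate in every message. For larger $B$, coordinates can be grouped into elements of an extension field.

### 3.2 OPTIMALITY OF FLOODREDUCE

Appendix B shows that the logarithmic number of epochs is necessary. Write

$$\ell=\lceil\log_2n\rceil,\qquad P(s)=\left\lfloor\frac{\log n}{2\log(2s)}\right\rfloor .$$

**Theorem 2.** *Let $D\ge12\ell+6$. The following hold even in the announced model with unlimited memory.*

1. *For every linear protocol with $B$ vectors per message, there is a 1-Peer schedule with flooding time at most $D$ on which some worker cannot determine the sum after $P(2B+3)\lfloor D/2\rfloor$ rounds.*
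2. *Let $d\ge4$ and $b\ge1$ be integers. There is a distribution over such schedules, and over inputs in $\{0,1\}^d$, with the following property. For every randomized protocol with messages of $bd$ bits, after $P(8(b+1)\ell)\lfloor D/2\rfloor$ rounds, a fixed worker misses the average by at least $1/(2n)$ in some coordinate with probability at least $1/2$.*

Every 1-Peer schedule has flooding time at least $\log_2n$, so the assumption on $D$ excludes only a constant factor. An initial idle period also forces $\Omega(D)$ rounds. Together with Theorem 1, this shows that the optimal time for linear protocols is

$$\Theta\!\left(D\Big(1+\frac{\log n}{\log(B+1)}\Big)\right).$$

Part 2 allows quantization, sketching, and splitting the model into chunks. For binary inputs, it matches Theorem 1 in the announced model up to a constant when $b\ge\log_2^2n$. For one vector of $O(\log n)$-bit words, a factor $O(\log\log n)$ remains.

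The proof arranges tokens in a grid. Every row and every column must commit to a message before one row and one column are selected. The token at their intersection is then counted twice, and neither message can have anticipated which token that is. Nesting the grids repeats this obstruction once per epoch.

### 3.3 RANDOMIZED PEER-TO-PEER COMMUNICATION

Let $\pi=I-\frac1n\mathbf 1\mathbf 1^\top$. For a random 1-Peer schedule, let $\Lambda_t$ be the Laplacian of the exchanges that succeed in round $t$, with weight $\frac12$ on each edge. Appendix C proves the following.

**Proposition 3.** *With probability at least $1-\delta$, FloodReduce with $B=1$ finishes in the local model within:*

1. *$O(\chi\log n\,\log(n/\delta))$ rounds, if $\mathbb E[\Lambda_t\mid\text{past}]\succeq\pi/\chi$ for all $t$;*
2. *$O\big(p^{-1}\log n\,(\sqrt\chi\log n+\log(1/\delta))\big)$ rounds, if a connected graph has a weighted Laplacian with nonzero eigenvalues in $[1/\chi,1]$, and each of its edges succeeds in each round with conditional probability at least $p$.*

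Part 2 gives the $\sqrt\chi$ dependence under random peers and failures, with no parameter to tune. For the uniform matchings of GASLoC, with each exchange succeeding independently with probability $p$, part 1 applies with $\chi=2/p$.

**Poorly mixing schedules.** The gain over gossip is largest when $D\ll\chi$. Consider two data centers of $n/2$ workers each, with $4\mid n$. Odd rounds draw a uniform perfect matching inside each center, and even rounds connect one random pair across the centers.

Start from inputs $0$ in one center and $1$ in the other. Pairwise averaging moves at most one unit across per round, so it needs $\Omega(n)$ rounds for constant accuracy. Delivering arbitrary inputs to all workers also needs $\Omega(n)$ rounds. However, the schedule floods in $O(\log n)$ rounds with high probability, so FloodReduce is exact after $O(\log^2n)$ rounds.

## 4 CONSEQUENCES FOR TRAINING

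Successive sums can be computed at a cost of $Q=2K+3$ epochs each, as shown in Appendix D. Applying FloodReduce to the pseudo-gradients therefore reproduces the iterates of DiLoCo, for any inner optimizer, outer optimizer and local step counts. Every guarantee proved under All-Reduce transfers to arbitrary schedules at this cost.

This reduction is nearly optimal on each schedule separately. Let $f=\frac1n\sum_if_i$, where worker $i$ holds a convex differentiable function $f_i$. Assume that $f$ is $L$-smooth and has a minimizer of norm at most $R$. In a *span method*, workers start from zero. Between rounds, they may form any number of linear combinations of their vectors and evaluate their own gradient at these points.

**Theorem 4.** *Fix any schedule and any horizon $T$, and let $N$ be the number of epochs completed by round $T$.*

1. *A span method in the local model, with $B$ vectors per message, gives every worker a point $x$ with*
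$$f(x)-f^\star\le\frac{2Q^2LR^2}{(N+1)^2}.$$
2. *There is a problem in dimension $4N+3$ on which the output of every span method satisfies*
$$f(x)-f^\star\ge\frac{3LR^2}{128(N+1)^2},$$
*even with unlimited messages and advance knowledge of the schedule.*

Similarly, if $f$ is strongly convex with condition number $\kappa$, simulating Nesterov's method takes $O(D\sqrt\kappa\log n\log(1/\varepsilon))$ rounds. The optimal guarantee in terms of the spectral gap is $O(\chi\sqrt{\kappa_{\rm loc}}\log(1/\varepsilon))$, where $\kappa_{\rm loc}\ge\kappa$ is the condition number of the local objectives (Kovalev et al., 2021).

## 5 CONCLUSION

We showed that unplanned peer exchanges can compute an exact All-Reduce in a logarithmic number of flooding epochs, and that this number is optimal for linear protocols. Flooding, rather than mixing, therefore governs the cost of averaging on a changing network.

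The results concern the number of rounds, and we make no claim about measured training speed. On well-mixing schedules, ordinary gossip can reach working precision sooner. Exchanges may fail arbitrarily, but an exact sum requires that workers do not leave permanently. Two questions remain open: whether the local model allows constant memory, and whether nonlinear protocols can save the factor $\log\log n$.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the proofs. This work reports no experiments.

## A PROOF OF THEOREM 1

**Announced model.** Which worker holds which token depends only on the past schedule. All workers therefore agree on which tokens are live and on when an epoch ends. After each round, a worker holds at most $B$ live tokens, its accumulator and $z$. This gives the bounds on messages and memory.

Consider an epoch that starts with $m$ tokens. A token that ceases to be live enters exactly one accumulator. A token that stays live is never discarded, so it reaches every worker by the end of the epoch and is added to $z$. Hence $z$ plus the sum of the tokens is the same at the start of every epoch.

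Each accumulator that is used absorbs at least $B+1$ tokens, so the next epoch starts with at most $m/(B+1)$ tokens. After $\lfloor\log_{B+1}n\rfloor+1$ epochs, none remain and $z=\sum_ix_i$.

**Local model: correctness.** A log contains the ancestors of every version it lists. Supports, matrices and plans are deterministic functions of these records. Thus all workers that learn that a phase has closed compute the same plan.

A worker that is assigned a token in phase $p+1$ created a version in phase $p$. It keeps its stored messages until it enters a later phase. It cannot skip phase $p+1$, because that phase cannot close without its token. It is therefore able to form this token.

By Lemma 2, the tokens of every phase add up to $\sum_ix_i$, and phase $p+1$ has at most $\lceil n/(B+1)^p\rceil$ tokens. So at most $K$ phases have more than one token.

**Local model: time.** We use two observations.

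- If worker 1 has entered a phase before a flooding interval, then by the end of the interval every worker has entered that phase or a later one.
- If all workers have entered a phase with $m\ge2$ tokens before a flooding interval, then the phase closes by the end of the interval. Indeed, while the phase is open, a receiver's support absorbs the sender's, and every token owner reaches worker 1.

All workers start in phase 1, so phase $p$ closes by the end of epoch $2p-1$. The owner of the final token forms it by the end of epoch $2K$. This token reaches all workers by the end of epoch $2K+1$.

**Local model: resources.** Each new version enlarges a support, so a worker creates at most $n$ versions and stores at most $n$ messages per phase. A version is named by its phase, its worker and a counter. The log thus has $O(n^2K)$ records of $O(\log n)$ bits each.

If the flooding time is at most $D$, the two observations show that a worker spends $O(D)$ rounds in each phase before the last. On a 1-Peer schedule, it therefore stores $O(D)$ messages. $\square$

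**Lemma 1 (General position).** *Let $u,w$ satisfy (G), and let $M\in\mathbb F^{2B\times m}$ be obtained by stacking $C_u$ and $C_w$.*

1. *If $A\subseteq S_u\cup S_w$ satisfies $|A\cap S_u|\le B$ and $|A\cap S_w|\le B$, then the columns of $M$ in $A$ are independent.*
2. *Fix an ordered set $\Sigma\subseteq\mathbb F$ of size $Bn^B+1$. There are $U,V\in\Sigma^{B\times B}$ for which Eq. 1 satisfies (G).*

The protocol uses the lexicographically first such pair.

*Proof.* (1) Let $M\xi=0$, with $\xi$ supported on $A$. Since $C_u\xi=0$, property (G) shows that $\xi$ vanishes on $A\cap S_u$. In the same way it vanishes on $A\cap S_w$. Hence $\xi=0$.

(2) The columns of $[U\ V]M$ outside $S_v$ vanish for any $U,V$. Let $k=\min\{B,|S_v|\}$. For each $A\subseteq S_v$ of size $k$, consider the minor of $[U\ V]M$ on its first $k$ rows and the columns $A$. This is a polynomial of degree at most $B$ in the entries of $U,V$. It is nonzero, because by (1) the matrix $[U\ V]$ can select $k$ rows of $M$ that are independent on $A$.

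The product of these polynomials is nonzero and has degree at most $Bn^B<|\Sigma|$. It therefore does not vanish on all of $\Sigma^{2B^2}$. $\square$

**Lemma 2 (The plan).** *Let $m\ge2$, and let $v^\star$ be a version with support $[m]$. Its ancestors determine at most $\lceil m/(B+1)\rceil$ workers, and one vector computable by each of them, such that these vectors add up to $y_1+\dots+y_m$.*

*Proof.* List $v^\star$ and its ancestors in a fixed order in which parents precede children. Start with $\mathcal L=[m]$, and go through the list. Select the current version $v$ if $|S_v\cap\mathcal L|>B$, or if $v=v^\star$ and $\mathcal L\ne\emptyset$. On selecting $v$, remove the set $S_v\cap\mathcal L$ from $\mathcal L$.

Let $v_1,\dots,v_k$ be the selected versions, and let $A_1,\dots,A_k$ be the removed sets. These sets are nonempty and partition $[m]$. All but possibly the last have at least $B+1$ elements, so $k\le\lceil m/(B+1)\rceil$. Moreover,

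$$S_{v_j}\subseteq A_1\cup\dots\cup A_j. \tag{2}$$

An initial version has support of size at most one and differs from $v^\star$, so it is never selected. Let $u,w$ be the parents of $v_j$, and let $M_j$ be their stacked matrix. Once a version has been processed, its support meets $\mathcal L$ in at most $B$ elements, and $\mathcal L$ only shrinks. Thus $|A_j\cap S_u|\le B$ and $|A_j\cap S_w|\le B$.

By Lemma 1, the columns of $M_j$ in $A_j$ are independent. A vector in the row space of $M_j$ can therefore take any prescribed values on $A_j$.

For $j=k,k-1,\dots,1$, choose $g_j$ in the row space of $M_j$, by a fixed elimination rule, so that

$$g_j=\mathbf 1-\sum_{r>j}g_r\quad\text{on }A_j .$$

By Eq. 2, every $g_r$ with $r<j$ vanishes on $A_j$. Hence $\sum_jg_j=\mathbf 1$ on all of $[m]$.

The worker that created $v_j$ can recover the values of both parents from its own token and its stored messages. It can therefore compute $g_jy$. Each worker adds up the vectors $g_jy$ of its selected versions to form its new token. $\square$

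## B PROOF OF THEOREM 2

Fix $s\ge3$ and write $P=P(s)$. Any set of workers can *gather* at one of its members in $\ell$ rounds, through a knockout tournament of matchings inside the set. Reversing the order of these matchings gives a *broadcast*.

**Blocks.** A block of level $0$ is a single worker, which is its *head*. A block of level $j\ge1$ consists of:

- $s^2$ sub-blocks $G_{uv}$ of level $j-1$, indexed by the cells of an $s\times s$ grid;
- a *row proxy* and a *column proxy* for each cell;
- a *relay* for each row and for each column;
- a new head.

The block sizes satisfy $N_j=s^2N_{j-1}+2s^2+2s+1<4s^2N_{j-1}$. Since $(2s)^{2P}\le n$, we can form one block of level $P$ and leave at least one worker outside it. We call one such worker the *root*.

**Schedule.** Period $j\in\{1,\dots,P\}$ has six stages, which run in parallel in all blocks of level $j$.

1. Each block of level $j-1$ gathers at its head. The workers outside all these blocks gather at the root.
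2. The head of each sub-block meets its row proxy, and then its column proxy.
3. The $s$ row proxies of each row gather at one of them, which then meets the relay of that row once. The columns do the same.
4. A cell $(u,v)$ is selected in each block. Row $u$ and column $v$ form its *cross*. Their two relays, and the heads of the sub-blocks off the cross, gather at the head of the block.
5. The heads of level $j$ gather at the root. The root broadcasts to these heads and to all workers outside the blocks of level $j$.
6. Each head of level $j$ broadcasts inside its block.

Every worker reaches the root during the period. Those in a sub-block on the cross do so through a proxy and a relay. The root then reaches everyone, so the period floods.

The stages take $6\ell+3$ rounds, and we pad each period with idle rounds to length $\lfloor D/2\rfloor$. Periods after the $P$-th have the same length and consist of a global gather and broadcast. Any $D$ consecutive rounds contain a whole period, so the flooding time is at most $D$.

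The cells selected in period $j$ do not affect the schedule before stage 4. The messages received by the relays in stage 3 therefore do not depend on them.

### B.1 Linear protocols

Take $s=2B+3$. It suffices to consider $d=1$. We select the cells so that the following holds after period $j$.

> For each block $G$ of level $j$, there is an input assignment $\delta_G$, supported on $G$ and with sum $1$, under which every worker outside $G$ has received only zero vectors.

This is immediate for $j=0$. For the induction step, fix a block $G$ of level $j$ and consider the inputs $\sum_{u,v}z_{uv}\delta_{G_{uv}}$, with $z\in\mathbb F^{s\times s}$. By linearity, at the start of period $j$ the workers of $G_{uv}$ hold only multiples of $z_{uv}$. All workers outside these sub-blocks hold only zeros.

The message received by the relay of row $u$ thus consists of $B$ linear forms in $z_{u1},\dots,z_{us}$. Let $W_u$ be the span of these forms and of the row sum $\sum_vz_{uv}$. Since $\dim W_u\le B+1$, it contains at most $B+1$ of the coordinate forms $z_{uv}$. Define $W'_v$ in the same way for column $v$.

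At most $2s(B+1)<s^2$ cells have $z_{uv}\in W_u$ or $z_{uv}\in W'_v$. Select a cell $(u,v)$ with neither property. There is then an assignment of row $u$ with $z_{uv}=-1$ on which all forms in $W_u$ vanish. There is likewise an assignment of column $v$ with $z_{uv}=-1$ on which $W'_v$ vanishes. Combine the two, and set $z=0$ off the cross. The row and column sums are zero, so the total is $0+0-z_{uv}=1$.

Under this assignment, every participant of stage 4 holds only zeros. The same is then true in stage 5, and stage 6 stays inside the blocks. This proves the claim for $G$, whichever cells are selected in the other blocks.

After period $P$, the root cannot distinguish the zero input from $\delta_G$ for the top block $G$. These two inputs have different sums. $\square$

### B.2 Arbitrary protocols

Take $s=8(b+1)\ell$. Select all cells independently and uniformly. Give the blocks of level $0$ independent uniform inputs in $\{0,1\}^d$, and give all other workers zero. By conditioning on its random coins, we may assume that the protocol is deterministic. For a block $G$, let $X_G$ denote its inputs, and let $Z_G$ be their sum modulo $2$.

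In a block $G$ of level $j$, let $R_u$ consist of the message received by the relay of row $u$ in stage 3 of period $j$, together with the sum modulo $2$ of the inputs of that row. Define $R'_v$ in the same way for column $v$. Each has $(b+1)d$ bits. For the selected cell $(u,v)$, set

$$Y_G=\big(R_u,\ R'_v,\ \text{the inputs of the sub-blocks off the cross}\big).$$

Let $\Pi_0$ be trivial. Let $\Pi_j$ consist of $\Pi_{j-1}$, the cells selected in period $j$, and $Y_G$ for all blocks $G$ of level $j$. We claim that after period $j$:

- **(a)** Given $\Pi_j$, the inputs of the blocks of level $j$ are independent.
- **(b)** The state of a worker in a block $G$ of level $j$ is a function of $(X_G,\Pi_j)$. The state of any other worker is a function of $\Pi_j$.

Both claims hold for $j=0$. Assume them for $j-1$. By (b) and stages 1–3, $R_u$ is a function of $\Pi_{j-1}$ and the inputs of row $u$, and similarly for $R'_v$. Given $\Pi_{j-1}$ and the cells, each $Y_G$ is therefore a function of $X_G$ alone. Conditioning on these functions preserves independence across blocks, which gives (a).

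The states of all participants of stages 4 and 5 are functions of $\Pi_j$, and stage 6 stays inside the blocks. This gives (b).

We now bound the entropy lost in period $j$. Fix a block $G$ and a cell $(u,v)$, and write $X_{uv},Z_{uv}$ for the variables of the sub-block $G_{uv}$. All entropies and mutual informations in the next two displays are conditional on $\Pi_{j-1}$.

The total $Z_G$ equals the row sum, plus the column sum, plus the sum off the cross, minus $Z_{uv}$. Given $Y_G$, the variables $Z_G$ and $Z_{uv}$ therefore determine each other. The inputs off the cross are independent of those on it. Hence

$$\begin{aligned}
H(Z_G\mid Y_G)&=H(Z_{uv}\mid R_u,R'_v)\\
&\ge H(Z_{uv})-I(X_{uv};R_u,R'_v)\\
&\ge H(Z_{uv})-I(X_{uv};R_u)-I(X_{uv};R'_v).
\end{aligned}\tag{3}$$

The last step holds because $R_u$ and $R'_v$ are independent given $X_{uv}$. As in the standard lower bound for the index problem, independence along a row gives

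$$\sum_{v=1}^sI(X_{uv};R_u)\le I(X_{u1},\dots,X_{us};R_u)\le(b+1)d. \tag{4}$$

The same bound holds along a column.

Let $h_j$ be the average of $H(Z_G\mid\Pi_j)$ over the blocks of level $j$. Given $\Pi_{j-1}$, the cells and records of the other blocks are independent of $X_G$ and of its cell, so they do not affect this entropy. Averaging Eq. 3 over the uniform cell and applying Eq. 4 yields

$$h_j\ge h_{j-1}-\frac{2(b+1)d}{s}=h_{j-1}-\frac d{4\ell}.$$

Since $h_0=d$ and $P\le\ell$, we obtain $h_P\ge3d/4$.

By (b), the output of the root is a function of $\Pi_P$. Fano's inequality shows that any such function fails to give the total modulo $2$ with probability at least $(h_P-1)/d\ge1/2$. An estimate of the average with error below $1/(2n)$ in every coordinate would give this total by rounding. $\square$

## C PROOF OF PROPOSITION 3

Let $k=2\ell+1$. By Theorem 1 and a union bound, it suffices to find $w$ such that each interval of $w$ rounds fails to flood with probability at most $\delta/k$. The protocol then finishes within $kw$ rounds with probability at least $1-\delta$.

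**Part 1.** For a matching, $\Lambda_t^2=\Lambda_t$. Hence, for $\xi\perp\mathbf 1$,

$$\mathbb E\big[\|(I-\Lambda_t)\xi\|^2\mid\text{past}\big]\le(1-1/\chi)\|\xi\|^2 .$$

Let $W$ be the product of the matrices $I-\Lambda_t$ over the interval. Then $\mathbb E\|W-\frac1n\mathbf 1\mathbf 1^\top\|_F^2\le ne^{-w/\chi}$. If the interval does not flood, $W$ has a zero entry, and this squared norm is at least $n^{-2}$. By Markov's inequality, this happens with probability at most $n^3e^{-w/\chi}$. Take $w=\lceil\chi\ln(kn^3/\delta)\rceil$.

**Part 2.** We use the diameter argument of Chung et al. (1994). Let $\Lambda$ be the given Laplacian and let $r=\lceil\sqrt\chi\ln(2n)\rceil$. A scaled Chebyshev polynomial $g$ of degree $r$ satisfies $g(0)=1$ and $|g|\le2e^{-2r/\sqrt\chi}<1/n$ on $[1/\chi,1]$. Every entry of $g(\Lambda)$ is therefore positive, so the graph has diameter at most $r$.

A rumor following a fixed shortest path advances in each round with conditional probability at least $p$. If $wp\ge2r$, Chernoff's bound shows that it fails to arrive with probability at most $e^{-wp/8}$. Take $w=\lceil(2r+8\ln(kn^2/\delta))/p\rceil$ and sum over ordered pairs of workers. $\square$

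## D PROOF OF THEOREM 4

**Part 1.** To chain several sums, each worker logs an acknowledgment once it has the current result. Worker 1 opens the next sum when it has seen all $n$ acknowledgments. Collecting them takes at most one epoch, and spreading the opening takes at most one more. By Appendix A, the $k$-th sum is thus known everywhere by the end of epoch $kQ$.

By round $T$, all workers have therefore taken at least $k=\lfloor N/Q\rfloor$ exact steps of the accelerated gradient method on $f$. Its error after $k$ steps is at most $2LR^2/(k+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). For $k=0$, this bound follows from smoothness. Finally, $k+1\ge(N+1)/Q$.

**Part 2.** We split a chain function among the workers, following Arjevani & Shamir (2015) and Scaman et al. (2017), and adapt the splitting to the schedule.

Let $k=2N+1$ and $d=2k+1$. With subscripts now denoting coordinates, let $f=\sum_{r=1}^{d+1}\varphi_r$, where

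$$\varphi_1=\tfrac L8x_1^2-\tfrac L4x_1,\qquad\varphi_r=\tfrac L8(x_{r-1}-x_r)^2\quad(2\le r\le d),\qquad\varphi_{d+1}=\tfrac L8x_d^2 .$$

This function is convex and $L$-smooth. Every $x$ supported on the first $k$ coordinates satisfies

$$f(x)-f^\star\ge\frac{3L\|x^\star\|^2}{32(k+1)^2} \tag{5}$$

(Nesterov, 2004, Theorem 2.1.7 and its proof). Replacing $f$ by $a^2f(\cdot/a)$ for a suitable $a>0$ gives $\|x^\star\|=R$.

By the definition of epochs, none of the intervals

$$I_j=(e_{j-1},e_j-1]\quad(1\le j\le N),\qquad I_{N+1}=(e_N,T]$$

floods. For each $j\le N+1$, choose workers $w_{2j-1}$ and $w_{2j}$ such that the first does not reach the second during $I_j$. Choose the remaining $w_r$ arbitrarily, and set $f_i=n\sum_{r:\,w_r=i}\varphi_r$.

Let $\theta_r$ be the first time at which some worker holds a vector with nonzero coordinate $r$. Here computation at time $t$ takes place between rounds $t$ and $t+1$. Coordinates first appear in increasing order. Coordinate $r\ge2$ first appears when $w_r$ evaluates its gradient at a point with $x_{r-1}\ne0$. Until then, only $w_{r-1}$ can create a nonzero coordinate $r-1$ from vectors that lack one. Thus $w_{r-1}$ reaches $w_r$ during $(\theta_{r-1},\theta_r]$.

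We have $\theta_1\ge e_0$. If $\theta_{2j-1}\ge e_{j-1}$ for some $j\le N$, the choice of $w_{2j-1}$ and $w_{2j}$ gives $\theta_{2j+1}\ge\theta_{2j}\ge e_j$. By induction, $\theta_{2N+1}\ge e_N$. The choice of the last pair then gives $\theta_{2N+2}>T$.

Every output is therefore supported on the first $k=2N+1$ coordinates, and Eq. 5 gives the stated bound. $\square$
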